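# Limits of Elliptic Control Problems with Pointwise Gradient Constraints under Arbitrary Boundary Perturbations of a Smooth Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed control of Poisson's equation under a pointwise bound on the gradient of the state. A smooth domain in $\mathbb R^n$ is replaced by open sets that differ from it only in a shrinking boundary layer. Suppose that the control cost is of $L^r$ type, with $r>n$, and that there are no control bounds. Without assuming any regularity of the perturbed sets, we prove that a subsequence of the problems Γ-converges to the original problem plus a convex integral functional of the normal derivative. The possible limits of optimal states are exactly the solutions of the original problem under an additional bound $|\partial_\nu u|\le\theta$.

The next results hold also for $r\ge2$ with finite control bounds $a<0<b$. For perturbations of small slope we give a formula for $\theta$. Every lower semicontinuous $\theta$ with values in $[0,1]$ is produced by smooth domains converging in $C^1$.

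Finally, every approximation by polyhedra forces the gradient of the limit state to vanish wherever the boundary has a negative principal curvature. Hence a smooth domain has a polyhedral approximation that is consistent for all data if and only if it is convex.

**Key words.** optimization with PDEs, gradient constraints, domain perturbation, Γ-convergence, polyhedral approximation

**AMS subject classifications.** 49J20, 49J45, 49K40, 35B20

## 1. Introduction

Bounds on the gradient of a state model limits on stresses or heat fluxes. The body on which they are imposed is never known exactly, and a curved body is often replaced by a polyhedron. We ask which optimization problem is solved in the limit as the geometric error tends to zero.

Casas and Fernández [7] derived optimality conditions for gradient constraints on $C^{1,1}$ domains. Finite element approximations were analyzed in [12, 15]. Wollner [17] treated nonconvex polygons and polyhedra. He observed that a bounded gradient forces the leading singular coefficients of the state to vanish, which places hidden linear constraints on the control; see [18] for the discretization. These works concern a control problem on a fixed domain. We show that hidden constraints survive when the corners disappear, and we determine what they become.

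For linear problems, perturbations of the domain can create new terms or new boundary conditions [2, 6, 11]. Limits of obstacle problems are described in [10]. The closest precedent is the plate paradox [3, 4], in particular the work of Maz'ya and Nazarov [14] on the boundary conditions produced by polygonal approximation of planar plates. The paradox for Dirichlet control in [8] concerns orders of convergence. In our problem the state equation is stable, and the instability comes from the inequality constraint alone. We know of no earlier description of its limits.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary $\Sigma$. Let $\delta$ be the signed distance to $\Sigma$, positive in $\Omega$, and let $\nu=\nabla\delta$ be the inner normal. Fix a ball $B\supset\overline\Omega$, a function $u^d\in L^2(B)$, and $\alpha>0$. For an open set $D\subset B$ consider

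$$
\begin{gathered}
\min_{(q,u)\in L^r(D)\times H_0^1(D)}\ \frac12\|u-u^d\|_{L^2(B)}^2+\frac\alpha r\|q\|_{L^r}^r\\
\text{subject to}\quad -\Delta u=q,\quad |\nabla u|\le1,\quad a\le q\le b\quad\text{in }D.
\end{gathered}\tag{1.1}
$$

Any other positive gradient bound reduces to $1$ by scaling. We distinguish two cases:

- **(I)** $n<r<\infty$, $a=-\infty$ and $b=\infty$. We put $t=r$.
- **(II)** $2\le r<\infty$ and $-\infty<a<0<b<\infty$. We put $t=2n$.

Derivatives are taken in $D$, and all functions are then extended by zero. We write $G_Dq$ for the solution of the state equation and $K(D)$ for the set of feasible states. Note that $K(\Omega)\subset W^{2,t}(\Omega)\subset C^1(\overline\Omega)$.

For open sets $\Omega_k$, the notation $\Omega_k\to\Omega$ means

$$
\{\delta>\varepsilon_k\}\subset\Omega_k\subset\{\delta>-\varepsilon_k\}\quad\text{for some }\varepsilon_k\to0.\tag{1.2}
$$

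Nothing is assumed about $\Omega_k$ inside this layer.

Let $Y$ be the compact metric space of $1$-Lipschitz functions vanishing outside $B$, with the uniform distance. Define the lower semicontinuous functional

$$
F_D(u)=\int_D|\Delta u|^r\,dx\quad\text{for }u\in K(D),\qquad F_D=\infty\quad\text{on }Y\setminus K(D).
$$

For lower semicontinuous $\theta:\Sigma\to[0,1]$, let $(P_\theta)$ be problem (1.1) on $\Omega$ with the additional constraint

$$
|\partial_\nu u|\le\theta\quad\text{on }\Sigma.\tag{1.3}
$$

Let $F^\theta$ equal $F_\Omega$ where (1.3) holds, and $\infty$ elsewhere.

We use Γ-convergence in $Y$, see [9]. On lower semicontinuous functionals $Y\to[0,\infty]$ it is compact and metrizable, and increasing sequences converge to their supremum. The tracking term is continuous and strictly convex. Therefore Γ-convergence of $F_{\Omega_k}$ implies convergence of the optimal values and states for all $u^d$ and $\alpha$.

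**Remark 1.1.** The description of limits for arbitrary open sets is proved in case (I) only. There we characterize all limits of optimal states. We do not determine exactly which integrands occur in Theorem 2.1, although Theorems 3.1 and 3.5 realize two large families.

Section 2 contains the representation of the limits for arbitrary open sets. In Section 3 we compute limits and construct domains with prescribed limits. Section 4 treats polyhedra, and Section 5 gives a modification that restores convergence.

## 2. Existence of Limit Problems

The goal of this section is the following result.

**Theorem 2.1.** *Assume (I), and let $\Omega_k\to\Omega$ be arbitrary open sets. There are a subsequence, a finite nonnegative Borel measure $m$ on $\Sigma$, and a Borel function $\phi:\Sigma\times[0,\infty)\to[0,\infty]$ with the following properties. Each $\phi(\xi,\cdot)$ is convex and lower semicontinuous and vanishes at $0$. The functionals $F_{\Omega_k}$ Γ-converge to*

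$$
F(u)=\int_\Omega|\Delta u|^r\,dx+\int_\Sigma\phi(\xi,|\partial_\nu u(\xi)|)^r\,dm(\xi),\qquad u\in K(\Omega),\tag{2.1}
$$

*with $F=\infty$ outside $K(\Omega)$.*

*For all $u^d$ and $\alpha$, the optimal states converge uniformly to the solution $\bar u$ of the limit problem. The optimal controls $\bar q_k$ converge weakly in $L^r$ to $\bar q=-\Delta\bar u$, and*

$$
|\bar q_k|^r\,dx\ \overset{*}{\rightharpoonup}\ |\bar q|^r\,dx+\phi(\cdot,|\partial_\nu\bar u|)^r\,m .
$$

Thus the new term is the cost of control that concentrates at the boundary. The proof needs two lemmas. The first holds in both cases.

**Lemma 2.2.** *Let $\Omega_k\to\Omega$. For large $k$ and all $q\in L^t(B)$,*

$$
\|G_{\Omega_k}q-G_\Omega q\|_{L^\infty}\le C(\Omega,t)\,\varepsilon_k\|q\|_{L^t}.\tag{2.2}
$$

*If $q_k\rightharpoonup q$ in $L^t$, then $G_{\Omega_k}q_k\to G_\Omega q$ uniformly and in $C^1_{\rm loc}(\Omega)$. If $u_k\to u$ in $Y$ and $F_{\Omega_k}(u_k)$ is bounded, then $u\in K(\Omega)$ and $\Delta u_k\rightharpoonup\Delta u$ in $L^t$.*

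*Proof.* It suffices to prove (2.2) for $q\ge0$. Both functions then lie between the solutions on the smooth domains $\{\delta>\pm\varepsilon_k\}$. These two solutions have Lipschitz constants at most $C\|q\|_{L^t}$, and their difference is harmonic in the smaller domain. The maximum principle gives (2.2).

The second claim follows from (2.2), the compactness of $G_\Omega$, and interior $W^{2,t}$ estimates. For the third, apply the second to weakly convergent subsequences of $-\Delta u_k$. □

From now on in this section we assume (I). Let $M$ be the finite nonnegative measures on $\overline B$ with the weak-∗ topology, and put

$$
\mathcal A_k=\{(u,\Lambda)\in K(\Omega_k)\times M:\ \Lambda\ge|\Delta u|^r\,dx\}.
$$

The space $Y\times M$ is separable and metrizable. After passing to a subsequence, the sets $\mathcal A_k$ therefore have a Kuratowski limit $\mathcal A$. This is a closed set that contains all cluster points of sequences $a_k\in\mathcal A_k$, and each of its elements is the limit of such a sequence. It is stable under increasing $\Lambda$. By Lemma 2.2, every $(u,\Lambda)\in\mathcal A$ satisfies $u\in K(\Omega)$ and $\Lambda\ge|\Delta u|^r dx$.

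Put $W=W^{2,r}(\Omega)\cap H^1_0(\Omega)$ and $T=W^{1-1/r,r}(\Sigma)$. The trace $\partial_\nu:W\to T$ has a bounded right inverse $\mathcal E$, see [13]. Since $r>n$, the space $T$ is an algebra of continuous functions, and it is stable under composition with Lipschitz functions.

For $g\in T$ put $g_\epsilon=\operatorname{sign}(g)(|g|-\epsilon)^+$. Dominated convergence in the Gagliardo seminorm gives $g_\epsilon\to g$ in $T$ as $\epsilon\to0$. Given $v\in K(\Omega)$ with $g=\partial_\nu v$, add $\mathcal E(g_\epsilon-g)$ to $v$ and divide by a factor $\ge1$ tending to one. This produces

$$
v_\epsilon\in K(\Omega),\qquad v_\epsilon\to v\text{ in }W,\qquad|\partial_\nu v_\epsilon|\le(|\partial_\nu v|-\epsilon)^+.\tag{2.3}
$$

The next lemma shows that the boundary cost is local and depends only on the size of the normal derivative.

**Lemma 2.3.** *Let $(u_i,\Lambda_i)\in\mathcal A$ for $i=1,\dots,N$. Let $\chi_i,\omega_i\in C(\Sigma)$ be nonnegative, with*

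$$
\sum_i\chi_i\le1,\qquad\Big(\sum_i\chi_iy_i\Big)^r\le\sum_i\omega_iy_i^r\quad\text{for all }y\in[0,\infty)^N.\tag{2.4}
$$

*If $v\in K(\Omega)$ and $|\partial_\nu v|\le\sum_i\chi_i|\partial_\nu u_i|$, then*

$$
\Big(v,\ |\Delta v|^r\,dx+\sum_i\omega_i\,\Lambda_i|_\Sigma\Big)\in\mathcal A .
$$

*Proof.* Fix $\eta\in(0,1)$, and write $g=\partial_\nu v$ and $g_i=\partial_\nu u_i$. We first find $c_i\in C^\infty(\Sigma)$ and $v'\in W$ with

$$
|c_i|\le\chi_i,\qquad\partial_\nu v'=\sum_ic_ig_i,\qquad\|v'-v\|_{W}+\|v'-v\|_{C^1}\le\eta.
$$

Given $\epsilon>0$, approximate $\chi_i\operatorname{sign}g_i$ away from the zeros of $g_i$. This yields smooth $\gamma_i$ with $|\gamma_i|\le\chi_i$ and $P:=\sum\gamma_ig_i\ge|g|-\epsilon/2$. The function $c=g_\epsilon/\max(P,\epsilon/2)$ lies in $T$ and satisfies $cP=g_\epsilon$ and $\max|c|<1$. Choose $\epsilon$ small, and then a smooth $\tilde c$ close to $c$ in $T$. We may take $c_i=\tilde c\gamma_i$ and $v'=v+\mathcal E(\tilde cP-g)$.

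Extend functions on $\Sigma$ constantly along normals. Choose $(u_{i,k},\Lambda_{i,k})\in\mathcal A_k$ converging to $(u_i,\Lambda_i)$. Let $\zeta=\zeta_0(\delta/\rho)$, where $\zeta_0\in C_c^\infty(-2,2)$ takes values in $[0,1]$ and equals one on $[-1,1]$. Define

$$
U_k=\sum_ic_iu_{i,k},\qquad v_k=\zeta U_k+(1-\zeta)v',\qquad z=\sum_ic_iu_i-v'.
$$

For $\varepsilon_k<\rho$ we have $v_k\in H^1_0(\Omega_k)$, and $|u_{i,k}|\le3\rho$ on $\operatorname{supp}\zeta$. On $\operatorname{supp}\nabla\zeta$, the functions $U_k-v'$ converge to $z$ in $C^1$.

Both $z$ and $\nabla z$ vanish on $\Sigma$. On the layer $S_\rho=\{0<\delta<2\rho\}$, integration along normals therefore gives, as $\rho\to0$,

$$
\|z\|_{L^\infty(S_\rho)}=o(\rho),\qquad
\frac{\|z\|_{L^r(S_\rho)}}{\rho^2}+\frac{\|\nabla z\|_{L^r(S_\rho)}}{\rho}\le C\|D^2z\|_{L^r(S_\rho)}\to0.\tag{2.5}
$$

The product rule, convexity and (2.4) yield

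$$
|\nabla v_k|\le\zeta(1+C_\eta\rho)+(1-\zeta)(1+\eta)+|\nabla\zeta||U_k-v'|,\qquad|\Delta v_k|\le f_k+e_k,
$$

where

$$
\begin{aligned}
f_k^r&=\zeta\sum_i\omega_i|\Delta u_{i,k}|^r+|\Delta v'|^r,\\
e_k&=\zeta\sum_i|2\nabla c_i\cdot\nabla u_{i,k}+u_{i,k}\Delta c_i|+2|\nabla\zeta||\nabla(U_k-v')|+|\Delta\zeta||U_k-v'|.
\end{aligned}
$$

The gradient constraint bounds the first term of $e_k$ pointwise, whatever the shape of $\Omega_k$. Its $L^r$ norm is thus at most $C_\eta\rho^{1/r}$. By (2.5), we can fix $\rho\le\eta$ so that, for large $k$,

$$
\|\nabla v_k\|_{L^\infty}\le1+2\eta,\qquad\|e_k\|_{L^r}\le\eta,\qquad\|v_k-v\|_{L^\infty}\le2\eta.
$$

Then $v_k/(1+2\eta)\in K(\Omega_k)$. Moreover, $|\Delta v_k|^rdx$ is dominated by

$$
\zeta\sum_i\omega_i\Lambda_{i,k}+|\Delta v'|^r\,dx+\big((f_k+e_k)^r-f_k^r\big)\,dx .
$$

The last term has mass at most $C\eta$, with $C$ independent of $\eta$. Pair $v_k/(1+2\eta)$ with this measure and take a cluster point as $k\to\infty$. It belongs to $\mathcal A$. As $\eta\to0$ we have $\zeta\to1_\Sigma$ pointwise, so these cluster points converge to the asserted pair. □

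*Proof of Theorem 2.1.* The passage from partitions of unity to an integrand is in the spirit of [5]. We give a direct argument.

*Step 1: construction of $m$ and $\phi$.* Choose a dense sequence $(p_j,\mu_j)$ in

$$
\{(|\partial_\nu u|,\Lambda|_\Sigma):(u,\Lambda)\in\mathcal A\}\subset C(\Sigma)\times M.
$$

Put $\theta_*=\sup_jp_j$. Choose a countable set $\Xi\subset\Sigma$ such that the graph of $\theta_*|_\Xi$ is dense in the graph of $\theta_*$. Let $m$ be a finite measure that has an atom at every point of $\Xi$ and with respect to which all $\mu_j$ are absolutely continuous. Write $\mu_j=h_jm$, with finite nonnegative Borel functions $h_j$.

For $s\in\mathbb R$ define

$$
\phi_0(\xi,s)=\inf\Big\{\sum_j\lambda_jh_j(\xi)^{1/r}:\ \lambda_j\ge0,\ \sum_j\lambda_j\le1,\ \sum_j\lambda_jp_j(\xi)>s\Big\},
$$

where the sums are finite. Rational $\lambda_j$ suffice, so $\phi_0$ is Borel. It is convex and nondecreasing in $s$, zero for $s<0$, and infinite for $s\ge\theta_*(\xi)$. Hence

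$$
\phi(\xi,s)=\lim_{\epsilon\downarrow0}\phi_0(\xi,s-\epsilon)
$$

is an integrand of the required kind. We claim that

$$
\mathcal A=\{(u,\Lambda)\in K(\Omega)\times M:\ \Lambda\ge|\Delta u|^r\,dx+\phi(\cdot,|\partial_\nu u|)^r\,m\}.\tag{2.6}
$$

*Step 2: the inclusion $\subset$.* Let $(u,\Lambda)\in\mathcal A$ and $p=|\partial_\nu u|$. Approximate $(p,\Lambda|_\Sigma)$ by members of the dense sequence. For fixed $\epsilon>0$, these eventually satisfy $p_j>p-\epsilon$, and hence $\mu_j\ge\phi_0(\cdot,p-\epsilon)^rm$. This inequality passes to the limit $\Lambda|_\Sigma$. Now let $\epsilon\downarrow0$ by monotone convergence.

*Step 3: the inclusion $\supset$.* Let $v\in K(\Omega)$ and $p=|\partial_\nu v|$, and suppose that $\phi(\cdot,p)^r\in L^1(m)$. Then $p\le\theta_*$ on $\Xi$. By continuity of $p$ and the choice of $\Xi$, we have $p\le\theta_*$ everywhere.

Take rational $\lambda_1,\dots,\lambda_N$ as above, and rational $\tau_1,\dots,\tau_N>0$ with sum one. Jensen's inequality gives

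$$
\Big(\sum_j\lambda_jy_j\Big)^r\le\sum_j\omega_jy_j^r,\qquad\omega_j=\lambda_j^r\tau_j^{1-r}.
$$

For fixed $y\ge0$, the infimum of the right side over $\tau$ equals the left side. Enumerate all these pairs as $(\lambda^l,\omega^l)$, and put $P_l=\sum_j\lambda^l_jp_j$ and $H_l=\sum_j\omega_j^lh_j$. Then

$$
\phi_0(\xi,s)^r=\inf\{H_l(\xi):P_l(\xi)>s\}.
$$

Fix $\epsilon>0$. The open sets $O_l=\{P_l>p-\epsilon\}$ cover $\Sigma$, so those with $l\le L$ cover it for large $L$. The functions

$$
H^{(L)}(\xi)=\min\{H_l(\xi):l\le L,\ \xi\in O_l\}
$$

are then integrable, and they decrease to $\phi_0(\cdot,p-\epsilon)^r\le\phi(\cdot,p)^r$.

Choose a Borel partition of $\Sigma$ into sets $E_l\subset O_l$, $l\le L$, with $H^{(L)}=H_l$ on $E_l$. Choose compact sets $C_l\subset E_l$. Let $(\psi_l)$ be a continuous partition of unity subordinate to the open cover by the sets $O_l\setminus\bigcup_{l'\ne l}C_{l'}$. Then $\psi_l=1$ on $C_l$.

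The functions $\chi_j=\sum_l\psi_l\lambda_j^l$ and $\omega_j=\sum_l\psi_l\omega^l_j$ satisfy (2.4), and $\sum_j\chi_jp_j\ge(p-\epsilon)^+$. Lemma 2.3 and (2.3) give

$$
\Big(v_\epsilon,\ |\Delta v_\epsilon|^r\,dx+\sum_l\psi_lH_l\,m\Big)\in\mathcal A.
$$

Let $m(E_l\setminus C_l)\to0$, and then let $L\to\infty$. Increase the resulting boundary measure to $\phi(\cdot,p)^rm$, and finally let $\epsilon\to0$. Since $\mathcal A$ is closed, (2.6) follows.

*Step 4: conclusion.* Taking total masses in (2.6) gives both Γ-convergence inequalities. Consequently $\bar u_k\to\bar u$ and $F_{\Omega_k}(\bar u_k)\to F(\bar u)$. Lemma 2.2 gives $\bar q_k\rightharpoonup\bar q$. Every weak-∗ cluster point of $|\bar q_k|^rdx$ dominates the minimal measure in (2.6) and has the same mass, so the two coincide. □

## 3. Identification of the Limit

Let $w=G_\Omega1$ and $w_k=G_{\Omega_k}1$ be the torsion functions, and let $d_k=\operatorname{dist}(\cdot,\mathbb R^n\setminus\Omega_k)$. Hopf's lemma gives $\partial_\nu w>0$. For $\xi\in\Sigma$ define the concentration factor

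$$
\kappa^+(\xi)=\frac1{\partial_\nu w(\xi)}\ \lim_{\rho\downarrow0}\ \limsup_{k\to\infty}\ \sup_{\Omega_k\cap B_\rho(\xi)}|\nabla w_k|.\tag{3.1}
$$

Define $\kappa^-$ in the same way with $\liminf$. Then $1\le\kappa^-\le\kappa^+\le\infty$, and $\kappa^+$ is upper semicontinuous. A diagonal argument over a countable base of open sets gives a subsequence for which $\kappa^+=\kappa^-$.

For a small Lipschitz function $\beta$ on $\Sigma$, let $\Omega[\beta]$ be the domain bounded by $\{\xi+\beta(\xi)\nu(\xi)\}$. We call $\Omega_k\to\Omega$ *flat* if, for large $k$, we have $\Omega_k=\Omega[\beta_k]$ with $\operatorname{Lip}\beta_k\le L_*$. The constant $L_*=L_*(n,t)>0$ is fixed below.

**Theorem 3.1.** *Assume (I) or (II).*

*(a) If $\Omega_k\to\Omega$ is flat and $\kappa^+=\kappa^-=\kappa$, then $F_{\Omega_k}$ Γ-converges to $F^{1/\kappa}$.*

*(b) For every lower semicontinuous $\theta:\Sigma\to[0,1]$ there are $\beta_k\in C^\infty(\Sigma)$ with $\|\beta_k\|_{C^1}\to0$ such that $F_{\Omega[\beta_k]}$ Γ-converges to $F^\theta$.*

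We use the following boundary Harnack inequality of Ros-Oton and Torres-Latorre [16, Theorem 1.2].

*For $t>n$ there are $c_1,L_0,\gamma,C>0$ with this property. Let $D$ be the epigraph of a function $g$ on the unit ball of $\mathbb R^{n-1}$, with $g(0)=0$ and $\|g\|_{C^{0,1}}<L_0$. Let $u$ and $v>0$ be weak solutions of Poisson equations in $D\cap B_1$ that vanish on $\partial D\cap B_1$. Suppose that*

$$
\|\Delta u\|_{L^t},\ \|\Delta v\|_{L^t}\le c_1,\qquad\|u\|_{L^2}\le1,\qquad v(e_n/2)\ge1.
$$

*Then $\|u/v\|_{C^{0,\gamma}(\overline D\cap B_{1/2})}\le C$.*

We choose $L_*$ so small that, in small balls centered on $\Sigma$, flat sequences consist for large $k$ of epigraphs over the tangent plane with slope below $L_0/2$.

**Lemma 3.2.** *Let $\Omega_k\to\Omega$ be flat and let $q_k\rightharpoonup q$ in $L^t$. Put $u_k=G_{\Omega_k}q_k$ and $u=G_\Omega q$. Let $\Omega_k\ni x_k\to\xi\in\Sigma$, and put $c=\partial_\nu u(\xi)/\partial_\nu w(\xi)$. Then $u_k(x_k)/w_k(x_k)\to c$. If in addition $w_k\le Cd_k$ in a fixed ball about $\xi$ for large $k$, then*

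$$
\nabla u_k(x_k)-c\nabla w_k(x_k)\to0.\tag{3.2}
$$

*Proof.* Put $\xi_k=\xi+\beta_k(\xi)\nu(\xi)$. For a small fixed $\rho$ and large $k$, the function

$$
z\mapsto w_k(\xi_k+\rho z)\big/w_k(\xi_k+\rho\nu(\xi)/2)
$$

has a Laplacian of size $O(\rho)$. Apply the quoted theorem to this function and to a fixed small multiple of $u_k(\xi_k+\rho z)$. It follows that the quotients $u_k/w_k$ are uniformly Hölder continuous near $\xi$. They converge to $u/w$ in $\Omega$, which proves the first claim.

Put $\rho_k=d_k(x_k)$ and $z_k=u_k-cw_k$. The first claim and the bound $w_k\le Cd_k$ give $z_k=o(\rho_k)$ on $B_{\rho_k}(x_k)$. The interior gradient estimate now yields

$$
|\nabla z_k(x_k)|\le o(1)+C\rho_k^{1-n/t}\|\Delta z_k\|_{L^t}\to0.\qquad\square
$$

**Lemma 3.3.** *Let $Z\subset\Sigma$ be closed, let $v\in K(\Omega)$ satisfy $\partial_\nu v=0$ on $Z$, and let $\eta>0$. There is a smooth function $\chi$ with values in $[0,1]$ that vanishes near $Z$, equals one where $\operatorname{dist}(\cdot,Z)>\eta$, and satisfies*

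$$
\|v\nabla\chi\|_{L^\infty}\le\eta,\qquad\|\Delta(\chi v)-\chi\Delta v\|\le\eta.
$$

*The last norm is that of $L^r$ in case (I) and that of $L^\infty$ in case (II).*

*Proof.* We may assume $Z\neq\emptyset$. Let $d$ be a regularized distance to $Z$, so that $d$ is comparable to $\operatorname{dist}(\cdot,Z)$ and $|\nabla d|+d|D^2d|\le C$. Let $\chi_0$ be smooth and nondecreasing, with $\chi_0=0$ on $(-\infty,1]$ and $\chi_0=1$ on $[2,\infty)$.

In case (I), take $\chi=\chi_0(d/\rho)$ and use a $W^{2,r}$ extension of $v$. Cover $\{d<2\rho\}$ by balls of radius $C\rho$ that are centered on $Z$ and have bounded overlap. Both $v$ and $\nabla v$ vanish at the centers. Morrey's inequality on each ball, followed by summation, gives

$$
\|\Delta(\chi v)-\chi\Delta v\|_{L^r}\le C\|D^2v\|_{L^r(\{|\delta|<C\rho\})}.
$$

This tends to zero with $\rho$. Also $v=o(\rho)$ on these balls, uniformly.

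In case (II), $\Delta v$ is bounded, so $\nabla v$ is log-Lipschitz on $\overline\Omega$. Hence $|v|+d|\nabla v|\le Cd^2|\log d|$ near $Z$. Following Ahlfors [1], take $\chi=1-\chi_0(\rho\log|\log d|)$ near $Z$, continued by one. Then

$$
d|\nabla\chi|+d^2|D^2\chi|\le C\rho/|\log d|,
$$

and both norms are $O(\rho)$. □

*Proof of Theorem 3.1.* (a) Suppose that $u_k\to u$ with $F_{\Omega_k}(u_k)$ bounded, possibly along a subsequence. Let $\partial_\nu u(\xi)\ne0$. By Lemma 3.2, near $\xi$ and for large $k$,

$$
w_k\le2|u_k|/|c|\le2d_k/|c|.
$$

Thus (3.2) applies, and $|\nabla u_k|\le1$ gives $\kappa(\xi)|\partial_\nu u(\xi)|\le1$. Together with Lemma 2.2, this proves the lower bound.

For the upper bound, let $F^{1/\kappa}(v)<\infty$ and let $Z$ be the closed set $\{\kappa=\infty\}$. Approximate $v$ by $(1-\eta')\chi v$, with $\chi$ from Lemma 3.3 and $\eta\ll\eta'\ll1$. These functions converge to $v$ uniformly, and their Laplacians converge in $L^r$. We may therefore assume that $v$ vanishes near $Z$ and that

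$$
\|\nabla v\|_{L^\infty}<1,\qquad\sup_{\Sigma\setminus Z}\kappa|\partial_\nu v|<1.
$$

In case (II) we may also assume that $q=-\Delta v$ takes values in a compact subset of $(a,b)$.

Put $\tilde v_k=G_{\Omega_k}q$. Let $\zeta$ be a smooth cutoff with values in $[0,1]$ that equals one near $\operatorname{supp}v$ and zero near $Z$. Consider points $x_k\in\Omega_k\cap\operatorname{supp}\zeta$ converging to $x$. If $x\in\Omega$, then $\nabla\tilde v_k(x_k)\to\nabla v(x)$. If $x\in\Sigma$, then $\kappa(x)<\infty$, so $w_k\le Cd_k$ near $x$, and (3.2) gives

$$
\limsup_k|\nabla\tilde v_k(x_k)|\le\kappa(x)|\partial_\nu v(x)|.
$$

The same holds along subsequences. By compactness, $\limsup_k\|\zeta\nabla\tilde v_k\|_{L^\infty}<1$, and both $\tilde v_k$ and $\nabla\tilde v_k$ tend to zero uniformly on $\operatorname{supp}\nabla\zeta$. Hence $v_k=\zeta\tilde v_k$ satisfies $\|\Delta v_k+q\|_{L^\infty(\Omega_k)}\to0$ and is feasible for large $k$. It is a recovery sequence.

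(b) We first describe a single notch. Let $D$ be a smooth domain that agrees with $\Omega$ in $B_\eta(\xi)$, where $\xi\in\Sigma$ and $\eta$ is small. Let $A>\sup_{D\cap B_\eta(\xi)}|\nabla G_D1|$. For $\sigma\ll\eta$ put

$$
\beta_*=\eta\,(\sigma-|\cdot-\xi|)^+ .
$$

At the tip of this notch, $D[\beta_*]$ contains a truncated circular cone that is strictly larger than a half-space. Comparison with the positive homogeneous harmonic function of a slightly smaller cone shows that $G_{D[\beta_*]}1\ge c\rho^\gamma$ at distance $\rho$ from the tip along the axis, with some $\gamma<1$.

Choose a smooth $\beta$ with $0\le\beta\le\beta_*$ and slope $O(\eta)$. Then $G_{D[\beta]}1\ge G_{D[\beta_*]}1$. If $\beta$ is uniformly close enough to $\beta_*$, the gradient of $G_{D[\beta]}1$ must therefore exceed $A$ somewhere in $B_\eta(\xi)$. By Schauder estimates, the supremum of this gradient varies continuously along the family $D[s\beta]$, $0\le s\le1$. So one member $D'$ of the family satisfies

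$$
\sup_{D'\cap B_\eta(\xi)}|\nabla G_{D'}1|=A.
$$

The difference $G_D1-G_{D'}1$ is harmonic in $D'$, is $O(\sigma)$, and vanishes on the unchanged boundary. If $\sigma$ was chosen small enough, its gradient is at most $\eta$ outside $B_\eta(\xi)$.

Now take distinct points $\xi_1,\dots,\xi_N$ and numbers $\kappa_i\in(1,\infty)$. Insert notches one after another, with $\eta=1/k$ and $A=\kappa_i\partial_\nu w(\xi_i)$. The resulting domains converge in $C^1$. They have $\kappa^\pm(\xi_i)=\kappa_i$, and $\kappa^\pm=1$ elsewhere. By (a), the assertion holds for every positive $\theta$ that equals one outside a finite set.

For general $\theta$, choose points $\xi_i$ such that the pairs $(\xi_i,\theta(\xi_i))$ are dense in its graph. Let $\theta_N=\min(1,\theta+1/N)$ at $\xi_1,\dots,\xi_N$, and $\theta_N=1$ elsewhere. Then $F^{\theta_N}$ increases to $F^\theta$. A diagonal argument completes the proof. □

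**Corollary 3.4.** *Assume (I), and fix $u^d$ and $\alpha$. A function is the uniform limit of the optimal states on some sequence of open sets $\Omega_k\to\Omega$ if and only if it solves $(P_\theta)$ for some continuous $\theta:\Sigma\to[0,1]$. In that case the $\Omega_k$ can be chosen smooth and convergent in $C^1$.*

*Proof.* By Theorem 2.1, such a limit $\bar u$ solves a problem with a functional (2.1). Put $\theta=|\partial_\nu\bar u|$. Since $\phi(\xi,\cdot)$ is nondecreasing, no competitor in $(P_\theta)$ has a larger boundary term than $\bar u$. Hence $\bar u$ solves $(P_\theta)$. The converse follows from Theorem 3.1(b). □

The function $\theta$ in this corollary may depend on the data. The Γ-limit itself need not be of the form $F^\theta$: at small energies, every finite measure occurs as a penalty.

**Theorem 3.5.** *Assume (I). There is $c_0=c_0(\Omega,r)>0$ with the following property. For every finite nonnegative Borel measure $m$ on $\Sigma$ there are smooth domains $\Omega_k\to\Omega$ whose Γ-limit $F$ satisfies*

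$$
\min\{F(u),c_0\}=\min\Big\{\int_\Omega|\Delta u|^r\,dx+\int_\Sigma|\partial_\nu u|^r\,dm,\ c_0\Big\}\qquad\text{for all }u\in K(\Omega).
$$

*Proof.* Γ-convergence is preserved by truncation at $c_0$. Also, the map $u\mapsto\partial_\nu u\in C(\Sigma)$ is continuous on sublevel sets of $F_\Omega$. By weak-∗ approximation and a diagonal argument, it suffices to treat measures with masses $m_j>0$ at finitely many points $\xi_j$, provided $c_0$ does not depend on them. Write $r'=r/(r-1)$.

*Step 1: the domains.* Let $\epsilon=1/k$. Flatten $\Sigma$ smoothly within distance $O(\epsilon)$ of each $\xi_j$, and attach there an outward spike that is a copy of a fixed profile scaled by $\epsilon$. The profile is smooth except at its apex. Near the apex it is a convex circular cone whose positive homogeneous harmonic function has degree $\gamma>2$. Round off each apex by a fixed smooth convex cap scaled by $s\ll\epsilon$. Call the resulting domain $D_k$.

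By (2.2), $|G_{D_k}q|\le C(\operatorname{dist}(\cdot,\partial D_k)+\epsilon)\|q\|_{L^r}$. The domain $D_k$ has exterior balls of radius $c\epsilon$, and comparison on annuli around them removes the summand $\epsilon$. Interior estimates then give

$$
\|\nabla G_{D_k}q\|_{L^\infty}\le C_0\|q\|_{L^r}\tag{3.3}
$$

for large $k$, with $C_0$ independent of $k$, $s$ and $m$. Put $c_0=C_0^{-r}$.

*Step 2: the boundary points.* Let $\Pi_k(\cdot,y)$ be the Poisson kernel of $D_k$, so that $\partial_\nu G_{D_k}q(y)=\int q\,\Pi_k(\cdot,y)$. Let $\Pi^j$ be the Poisson kernel of $\Omega$ with pole $\xi_j$. Fix $x_0\in\Omega$ and put

$$
M^j_{k,y}=\frac{\Pi^j(x_0)}{\Pi_k(x_0,y)}\,\Pi_k(\cdot,y).
$$

This element of $L^{r'}$ depends continuously on $y\in\partial D_k$.

If $y\in\Sigma$ and $|y-\xi_j|=\sqrt\epsilon$, then (2.2) and the boundary gradient estimate give

$$
|\partial_\nu(G_{D_k}q-G_\Omega q)(y)|\le C\sqrt\epsilon\,\|q\|_{L^r}.
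$$

For such $y$ we therefore have $M^j_{k,y}\to\Pi^j$ in $L^{r'}$.

If $y$ is the rounded apex, comparison with an interior ball gives $\int\Pi_k(\cdot,y)=\partial_\nu G_{D_k}1(y)\ge cs$. Comparison with the cone gives $\Pi_k(x_0,y)\le C(\epsilon)s^{\gamma-1}$. Since $\gamma>2$, the norm of $M^j_{k,y}$ tends to infinity as $s\to0$.

Choose $s=s(k)$ small. The intermediate value theorem provides $y_k^j\in\partial D_k$ with $y_k^j\to\xi_j$ such that

$$
M_k^j:=M^j_{k,y_k^j}=\Pi^j+h_k^j,\qquad\|h_k^j\|_{L^{r'}}=m_j^{-1/r}.
$$

The zero extensions of $M_k^j$ are subharmonic away from their poles and bounded in $L^{r'}$. They are therefore locally uniformly bounded away from $\xi_j$. Every limit is a nonnegative harmonic function in $\Omega$ that vanishes on $\Sigma$ outside the points $\xi_i$ and is bounded near those with $i\ne j$. By the normalization at $x_0$, it equals $\Pi^j$. Hence $h_k^j\to0$ in $L^{r'}$ outside every ball about $\xi_j$.

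*Step 3: the limit.* Let $\tilde F_k$ be $F_{D_k}$ with the additional constraints $\partial_\nu u(y_k^j)=0$, that is, $\int qM_k^j=0$ for all $j$. Write $p_j=\int q\,\Pi^j=\partial_\nu G_\Omega q(\xi_j)$.

If feasible controls $q_k$ converge weakly to $q$, then $\int q_kh_k^j\to-p_j$. Hölder's inequality gives

$$
\liminf_k\int_{B_\rho(\xi_j)}|q_k|^r\ge m_j|p_j|^r\quad\text{for every }\rho>0.
$$

With weak lower semicontinuity outside these balls, we obtain $\liminf_k\|q_k\|_{L^r}^r\ge\|q\|_{L^r}^r+\sum_jm_j|p_j|^r$.

Conversely, let $g_k^j$ be the multiple of $|h_k^j|^{r'-1}\operatorname{sign}h_k^j$ with $\int g_k^jh_k^j=1$. It concentrates at $\xi_j$, and $\|g_k^j\|_{L^r}^r=m_j$. Moreover $\int g_k^iM_k^j\to\delta_{ij}$. So there are numbers $p_k^j\to p_j$ for which

$$
q_k=1_{D_k}\Big(q-\sum_jp_k^jg_k^j\Big)
$$

satisfies the additional constraints. These controls converge weakly to $q$ and attain the lower bound. If that bound is less than $c_0$, they are feasible for large $k$ by (3.3).

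Thus $\min(\tilde F_k,c_0)$ has the required limit. By Theorem 3.1(b) applied to $D_k$, each $\tilde F_k$ is a Γ-limit of functionals $F_D$ with smooth $D$ converging to $D_k$. A diagonal argument and the choice of a Γ-convergent subsequence finish the proof. □

## 4. Polyhedral Domains

By a *polyhedron* we mean the interior of a finite union of closed $n$-simplices. Its *reentrant set* is the closure of the set of edge points near which it coincides with a wedge of opening greater than $\pi$. Let $S=-D^2\delta$ be the shape operator of $\Sigma$. Let $\Sigma_-$ be the closure of the set where $S$ has a negative eigenvalue. It is empty exactly when $\Omega$ is convex.

**Theorem 4.1.** *Assume (I) or (II), and let $\Omega_k\to\Omega$ be polyhedra.*

*(a) If $u_k\to u$ in $Y$ and $F_{\Omega_k}(u_k)$ is bounded, then $\nabla u=0$ on $\Sigma_-$.*

*(b) Suppose that the sequence is flat and that its reentrant sets have a Kuratowski limit $R$. Then $F_{\Omega_k}$ Γ-converges to $F^\theta$, where $\theta=0$ on $R$ and $\theta=1$ elsewhere.*

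*(c) Suppose that all faces are parallel to coordinate hyperplanes and that $\Sigma$ contains no open piece of a hyperplane. Then $F_{\Omega_k}$ Γ-converges to the fully clamped functional $F^0$.*

Part (a) makes no assumption on the angles or on the number of faces. It rests on a directional version of a classical curvature identity [13, Section 3.1], which also underlies the plate paradox [4]. For a unit vector $e$, write $u_e=e\cdot\nabla u$ and put

$$
\begin{aligned}
X_e(u)&=u_e\nabla u_e-u_{ee}\nabla u+(\nabla u\cdot\nabla u_e-u_e\Delta u)\,e,\\
I_D(u,\chi)&=\int_D2\chi\,(|\nabla u_e|^2-u_{ee}\Delta u)+\nabla\chi\cdot X_e(u)\,dx,\\
Q_e&=Se\cdot e+(e\cdot\nu)^2\operatorname{tr}S.
\end{aligned}
$$

**Lemma 4.2.** *Let $\chi\in C^\infty(\mathbb R^n)$. For $u\in K(\Omega)$,*

$$
I_\Omega(u,\chi)=-\int_\Sigma\chi\,Q_e\,(\partial_\nu u)^2.\tag{4.1}
$$

*If $P$ is a polyhedron and $u\in K(P)$, then $\|D^2u\|_{L^2(P)}^2\le2\|\Delta u\|_{L^2(P)}^2$ and $I_P(u,\chi)=0$.*

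For $n\le3$, the $H^2$ regularity of feasible states goes back to [17].

*Proof.* For smooth $u$, differentiation gives $\operatorname{div}X_e(u)=2(|\nabla u_e|^2-u_{ee}\Delta u)$. If $u$ vanishes on $\Sigma$, write $u=p\delta$ near $\Sigma$. On $\Sigma$ we have $\nabla u=p\nu$ and $D^2u=\nabla p\otimes\nu+\nu\otimes\nabla p-pS$. Hence

$$
X_e(u)\cdot\nu=p\big(2(e\cdot\nu)\,D^2u\,e\cdot\nu-u_{ee}-(e\cdot\nu)^2\Delta u\big)=p^2Q_e.
$$

The divergence theorem and density in $H^2(\Omega)\cap H^1_0(\Omega)$ prove (4.1).

Outside a finite union $E$ of affine subspaces of dimension $n-2$, the polyhedron is locally a half-space at its boundary. There $u$ is locally in $H^2$, by odd reflection. The same calculation with $S=0$ gives $I_P(u,\chi)=0$ whenever $\chi$ vanishes near $E$.

The set $E$ has capacity zero. So there are smooth functions $0\le\psi_l\le1$ that vanish near $E$, with $\psi_l\to1$ almost everywhere and $\|\nabla\psi_l\|_{L^2(B)}\to0$. Take $\chi=\psi_l^2$ and sum over an orthonormal basis of vectors $e$. The gradient constraint gives $|X_e(u)|\le C|D^2u|$, so Young's inequality yields

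$$
\int_P\psi_l^2|D^2u|^2\le2\int_P|\Delta u|^2+C\int_P|\nabla\psi_l|^2.
$$

This proves the estimate. The identity follows by letting $l\to\infty$ in $I_P(u,\psi_l\chi)=0$. □

*Proof of Theorem 4.1.* (a) By Lemmas 2.2 and 4.2, the zero extensions satisfy $D^2u_k\rightharpoonup D^2u$ in $L^2$. Also $\nabla u_k\to\nabla u$ boundedly and almost everywhere. Hence the integrals of $\nabla\chi\cdot X_e(u_k)$ converge. Comparing the two identities of Lemma 4.2 gives

$$
\int_\Sigma\chi Q_e(\partial_\nu u)^2
=2\lim_k\int_{\Omega_k}\chi\big(|\nabla\partial_eu_k|^2-\partial_{ee}u_k\Delta u_k\big)-2\int_\Omega\chi\big(|\nabla u_e|^2-u_{ee}\Delta u\big).
$$

Let $0\le\chi\le1$ be supported in $\{|\delta|<\rho\}$, with fixed values on $\Sigma$. Since $\Delta u_k$ is bounded in $L^t$ and $t>2$, the first term on the right is at least $-C\rho^{1/2-1/t}$. The second tends to zero with $\rho$. Therefore $Q_e(\partial_\nu u)^2\ge0$ on $\Sigma$ for every $e$.

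At a point with a negative principal curvature, choose $e$ as the corresponding principal direction. Then $Q_e<0$ there, so $\partial_\nu u=0$. Continuity extends this to $\Sigma_-$.

(b) We compute (3.1) and apply Theorem 3.1(a). At a wedge of opening $\omega>\pi$, the positive function $w_k$ grows at least like the distance to the edge raised to the power $\pi/\omega<1$, along the bisector. Its gradient is unbounded there. Thus $\kappa^-=\infty$ on $R$.

Let $\xi\in\Sigma\setminus R$ and put $A=\partial_\nu w(\xi)$. In a fixed ball about $\xi$, and for large $k$, the set $\Omega_k$ is the epigraph of a piecewise affine function with no concave crease. Restriction to generic lines shows that this function is convex.

Let $\Omega_k\ni x_k\to\xi$ and $\rho_k=d_k(x_k)$, and let $y_k$ be a nearest boundary point. Put $\nu_k=(x_k-y_k)/\rho_k$ and $\ell_k(z)=\nu_k\cdot(z-y_k)$. Near $\xi$, the set $\Omega_k$ lies in $\{\ell_k>0\}$. Any limit of supporting half-spaces at points tending to $\xi$ supports $\Omega$ locally at $\xi$. So all their inner normals, including $\nu_k$, tend to $\nu(\xi)$.

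Fix a small $\sigma>0$. For large $k$, Taylor's formula for $w$ and (2.2) give

$$
w_k-A\ell_k\le C\sigma^2\quad\text{on }B_\sigma(y_k)\cap\{\ell_k>0\}.
$$

The left side vanishes on the flat part of the boundary of this half-ball. Its distributional Laplacian is at least $-1$. Comparison with a fixed multiple of $|z-y_k|^2+(n+1)(\sigma\ell_k-\ell_k^2)$ gives $w_k(x_k)\le(A+C\sigma)\rho_k$. Hence

$$
\limsup_kw_k(x_k)/d_k(x_k)\le A\quad\text{for every such sequence }x_k.\tag{4.2}
$$

The sets $(\Omega_k-y_k)/\rho_k$ converge locally to the half-space $\{z\cdot\nu(\xi)>0\}$. By (4.2), the functions $w_k(y_k+\rho_kz)/\rho_k$ are relatively compact in $C^1_{\rm loc}$ of that half-space. Each limit $V$ is harmonic and satisfies $0\le V\le A\,z\cdot\nu(\xi)$. By reflection and Liouville's theorem, $V$ is linear. Therefore $\limsup_k|\nabla w_k(x_k)|\le A$, which means $\kappa^+(\xi)=1$.

(c) Let $u_k\to u$ as in (a), and let $i\ne j$. The products $\partial_iu_k\,\partial_ju_k$ are bounded in $H^1(\Omega_k)\cap L^\infty$ and vanish on all faces. The cutoffs $\psi_l$ show that they belong to $H^1_0(\Omega_k)$. Hence the zero extension of $\partial_iu\,\partial_ju$ lies in $H^1(\mathbb R^n)$, and $(\partial_\nu u)^2\nu_i\nu_j=0$ on $\Sigma$.

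By assumption, the points where $\nu$ is not a coordinate direction are dense in $\Sigma$. So $\partial_\nu u=0$ everywhere, which proves the lower bound. For the upper bound, use the approximations $(1-\eta')\chi v$ from Lemma 3.3 with $Z=\Sigma$. They have compact support in $\Omega$ and lie in $K(\Omega_k)$ for large $k$. □

**Corollary 4.3.** *Assume (I) or (II). If $\Omega$ is convex and $\Omega_k\to\Omega$ are convex polyhedra, then the optimal states and values converge to those on $\Omega$ for all data.*

*If $\Omega$ is not convex, then for every $\alpha$ there is a target $u^d$ with the following two properties. No inequality constraint is active at the solution on $\Omega$. For no sequence of polyhedra $\Omega_k\to\Omega$ do the optimal states, or the optimal values, converge to those on $\Omega$.*

*Proof.* The normals of convex polyhedra $\Omega_k\to\Omega$ converge to $\nu$, so the sequence is flat. Theorem 4.1(b) applies with $R=\emptyset$.

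For nonconvex $\Omega$, put

$$
\bar q=\tau w^{1/(r-1)},\qquad\bar u=G_\Omega\bar q,\qquad u^d=\bar u+\alpha\tau^{r-1}.
$$

Then $\alpha\bar q^{\,r-1}+G_\Omega(\bar u-u^d)=0$, so $(\bar q,\bar u)$ is the unconstrained minimizer. For small $\tau>0$ it satisfies all inequalities strictly. By Hopf's lemma, $\partial_\nu\bar u>0$ on $\Sigma$.

By Theorem 4.1(a), every cluster point of the optimal states on $\Omega_k$ is an element of $K(\Omega)$ different from $\bar u$. Lower semicontinuity and uniqueness of the minimizer give the statement about the values. □

**Remark 4.1.** For polygons inscribed in a planar domain, with side lengths tending to zero, one has $R=\Sigma_-$. The limit problem is then clamped exactly on the closure of the concave arcs. By part (c), approximation by unions of grid cubes clamps the whole boundary, even that of a ball.

## 5. Restoring Convergence

The instability disappears if the constraint is dropped in a layer that is thin, but much wider than the geometric error.

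**Proposition 5.1.** *Assume (I) or (II), and let $\Omega_k\to\Omega$ be arbitrary open sets. In (1.1) on $\Omega_k$, impose the gradient bound only on $\{\delta\ge\sigma_k\}$, where $\sigma_k\to0$ and $\varepsilon_k/\sigma_k\to0$. Then the optimal values differ from the optimal value on $\Omega$ by $O(\eta_k)$, where*

$$
\eta_k=\varepsilon_k/\sigma_k+\sigma_k^{1-n/t},
$$

*and the optimal controls satisfy $\|\bar q_k-\bar q\|_{L^r}^r=O(\eta_k)$.*

*Proof.* Regard all controls as elements of $L^r(B)$, with their cost taken over $B$. This does not change the minimizers, which are bounded in $L^t$.

The function $G_{\Omega_k}q-G_\Omega q$ is harmonic in $\{\delta>\varepsilon_k\}$. By (2.2), its gradient on $\{\delta\ge\sigma_k\}$ is at most $C(\varepsilon_k/\sigma_k)\|q\|_{L^t}$. Moreover, $\nabla G_\Omega q$ is Hölder continuous on $\overline\Omega$ with exponent $1-n/t$ and constant $C\|q\|_{L^t}$.

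Hence $\bar q/(1+C\eta_k)$ is feasible for the modified problem on $\Omega_k$, and $\bar q_k/(1+C\eta_k)$ is feasible on $\Omega$. Each transfer changes the cost by $O(\eta_k)$. This proves the first estimate. The second follows from Clarkson's inequality, applied to the feasible controls $\bar q$ and $\bar q_k/(1+C\eta_k)$. □
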